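# Worst-Case Rates of Wolfe Descent Methods and of the Hybrid FR-CD Algorithm on Convex Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The convergence of the hybrid FR-CD method, like that of many conjugate gradient methods, is deduced from three facts: sufficient descent with a constant $c$, the trust region property with a constant $\kappa$, and the Wolfe conditions with a decrease parameter $\theta$. We study the rate that these facts imply for a convex function with an $L$-Lipschitz gradient and a minimizer at distance $R$ from the initial point. Neither the dimension nor the level sets are restricted. We prove that the error after $N$ iterations is $O(LR^2N^{-p})$, where $p$ is an explicit function of $\delta=c/\kappa$ and $\theta$. This order is attained when $\delta\le 1/2$, and also when $\delta<1$ and $\theta\ge1/2$. The three facts guarantee the order $1/N$ only when $\delta=1$ and $\theta\ge1/2$. If the step sizes are capped by $\bar\alpha$, the bound holds with the exponent $\theta\delta/(1-\delta+\theta\delta)$, which is optimal when $\delta<1$ and $\bar\alpha\kappa L>2$. For the FR-CD method with its published parameters, unfavourable Wolfe steps can leave an error of order at least $N^{-0.06}$. With capped strong Wolfe steps, its error is $O(1/N)$ and its iterates converge.

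**Keywords:** Unconstrained optimization, Conjugate gradient method, Wolfe line search, Worst-case complexity.

**2020 Mathematics subject classification:** 65K05, 90C25, 90C52, 90C60.

## 1. INTRODUCTION

This paper is concerned with the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ has a Lipschitz continuous gradient. A line search method for (1.1) generates the points

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,\dots.\tag{1.2}$$

We write $g_k=\nabla f(x_k)$ and $s_k=x_{k+1}-x_k$, and $\|\cdot\|$ denotes the Euclidean norm. Nonlinear conjugate gradient (CG) methods take $d_k=-g_k+\beta_kd_{k-1}$. The Fletcher-Reeves (FR) [10] and conjugate descent (CD) [9] parameters are

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{CD}=\frac{\|g_k\|^2}{-g_{k-1}^Td_{k-1}}.$$

Many recent methods modify such formulas so that, for constants $0<c\le\kappa$,

$$g_k^Td_k\le-c\|g_k\|^2,\qquad \|d_k\|\le\kappa\|g_k\|.\tag{1.3}$$

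These are the sufficient descent and trust region properties. They are combined with the Wolfe conditions [19]

$$f(x_k+\alpha_kd_k)\le f(x_k)+\theta\alpha_kg_k^Td_k,\tag{1.4}$$

$$\nabla f(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k,\tag{1.5}$$

where $0<\theta<\sigma<1$. Deepho, Abubakar, Malik, Ibrahim and Kiri [8] constructed a hybrid of the FR and CD directions that satisfies (1.3). Assuming a bounded level set, they deduced from (1.3)-(1.5) that $\|g_k\|\to0$. Their evidence of efficiency is experimental.

Rates on convex problems are known under further hypotheses. Let $L$ be the Lipschitz constant of the gradient and $R$ the distance from $x_0$ to a minimizer. The gradient method with step $1/L$ has error $O(LR^2/N)$ after $N$ iterations [15]. Burachik et al. [3] proved convergence of its iterates under bounded Armijo steps, and Bonettini and Prato [2] obtained the order $1/N$ for scaled gradient directions whose scaling matrices approach the identity fast enough. For more general directions, the order $1/N$ is obtained with the diameter of the initial level set in place of $R$; see, for example, Cartis and Scheinberg [4]. This diameter may be infinite, and it is not controlled by $L$ and $R$.

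For strongly convex functions, de Klerk, Glineur and Taylor [7] and Uschmajew and Vandereycken [17] gave linear rates under an angle condition, and Das Gupta et al. [6] bounded the worst case of two classical CG methods. Vernimmen and Glineur [18] estimated the gradient norm, in terms of the initial function gap, for gradient steps with relative errors. Karimi and Vavasis [12] obtained optimal convex rates by combining CG steps with accelerated gradient steps. To our knowledge, the rate that follows from (1.3)-(1.5) alone, in terms of $L$ and $R$, has not been determined.

Motivated by [8], we study this rate and compare it with that of the hybrid method. Put $\delta=c/\kappa\in(0,1]$, and define

$$E(\Gamma,q)=\frac{\ln(1/q)}{\ln(\Gamma^2/q)},\qquad \Gamma(\tau)=\frac{\tau}{2\delta}+\sqrt{\frac{\tau^2}{4\delta^2}+1-\tau},\qquad P(\tau)=E\big(\Gamma(\tau),1-\theta\tau\big),$$

$$p=\inf_{0<\tau<1/\theta}P(\tau),\qquad p_0=\frac{\theta\delta}{1-\delta+\theta\delta}.\tag{1.6}$$

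For convex functions with a Lipschitz gradient and a minimizer, we prove the following.

- Every run satisfying (1.3)-(1.5) has error $O(LR^2N^{-p})$. This order is attained when $\delta\le1/2$, and when $\delta<1$ and $\theta\ge1/2$. The order $1/N$ holds for all runs if and only if $\delta=1$ and $\theta\ge1/2$ (Theorem 2.6 and Corollary 2.10).
- If the steps are capped by $\bar\alpha$, the bound holds with the exponent $p_0$. This exponent is optimal when $\delta<1$ and $\bar\alpha\kappa L>2$ (Theorems 2.6 and 2.11).
- With capped strong Wolfe steps, the hybrid FR-CD method has error $O(1/N)$, which (1.3) alone does not imply. Without the cap, its worst-case exponent is $O(\theta)$ as $\theta\to0$ (Theorems 2.13 and 2.14).

The lower bounds concern the worst admissible step sizes, in dimensions that grow with $N$. They do not describe a particular line search code.

Section 2 recalls the algorithm and contains the proofs. Section 3 evaluates the exponents for specific parameters, and Section 4 concludes.

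## 2. ALGORITHM AND THEORETICAL RESULTS

The FR-CD method of [8] has parameters $\lambda>0$ and $0\le\bar t<1$. Its direction can be written as

$$d_0=-g_0,\qquad d_k=-a_kg_k+\beta_kd_{k-1},\quad k\ge1,\tag{2.1}$$

where

$$u_k=\frac{g_k^Td_{k-1}}{w_k},\qquad a_k=1+t_ku_k,\qquad \beta_k=\frac{\|g_k\|^2}{w_k}(1-u_k),\tag{2.2}$$

$$\begin{aligned}w_k&=\max\{\lambda\|d_{k-1}\|\|g_k\|,\ -g_{k-1}^Td_{k-1},\ \|g_{k-1}\|^2\},\\ t_k&=\min\Big\{\bar t,\ \max\Big\{0,\frac{g_k^T(g_k-g_{k-1}-s_{k-1})}{\|g_k\|^2}\Big\}\Big\}.\end{aligned}\tag{2.3}$$

**Remark 2.1.** By [8, Lemmas 2.2 and 2.5], this direction satisfies (1.3) with $c=3/4$ and $\kappa=1+(1+\bar t)/\lambda+1/\lambda^2$. Both proofs are algebraic, so they apply to any nonzero vector substituted for $g_k$.

The factor $1-u_k$ in (2.2) gives the direction a further property. We find it by squaring the recurrence, a standard device in CG analysis [5].

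**Lemma 2.2.** *Let $\chi=\big(1-(1-\bar t)/(2\kappa^2)\big)^{1/2}<1$. If $|u_k|\le1$, then $a_k>0$, $\beta_k\ge0$ and $\beta_k\|d_{k-1}\|\le\chi\|d_k\|$.*

*Proof.* Clearly $a_k\ge1-\bar t$ and $\beta_k\ge0$. From (2.1) and (2.2), $g_k^Td_k=-(a_k-u_k+u_k^2)\|g_k\|^2$. Since $\beta_kd_{k-1}=d_k+a_kg_k$,

$$\begin{aligned}\|d_k\|^2-\beta_k^2\|d_{k-1}\|^2&=-2a_kg_k^Td_k-a_k^2\|g_k\|^2\\&=a_k\big(1-(2-t_k)u_k+2u_k^2\big)\|g_k\|^2\\&\ge\frac{1-\bar t}{2}\|g_k\|^2\ge\frac{1-\bar t}{2\kappa^2}\|d_k\|^2.\qquad\square\end{aligned}$$

We now turn to the whole class. A *run* is a sequence (1.2) whose directions satisfy (1.3). If $g_k=0$, the run is continued as a constant sequence. The steps of a run satisfy

$$-g_k^Ts_k\ge\delta\|g_k\|\|s_k\|.\tag{2.4}$$

Conversely, nonzero steps satisfying (2.4) form a run, with $d_k=\kappa\|g_k\|s_k/\|s_k\|$.

A *Wolfe step* satisfies (1.4)-(1.5). A *strong Wolfe step* also satisfies $\nabla f(x_k+\alpha_kd_k)^Td_k\le-\sigma g_k^Td_k$. Such steps exist when $f$ is bounded below [16, Lemma 3.1]. A *capped* step is the minimum of a fixed $\bar\alpha>0$ and a Wolfe step, and a capped strong Wolfe step is defined likewise.

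**Assumption 2.3.** *The function $f$ is convex, its gradient is $L$-Lipschitz, and it has a minimizer $x^*$.*

Write $\Delta_k=f(x_k)-f(x^*)$, $r_k=\|x_k-x^*\|$ and $R=r_0$. Put $H=\bar\alpha\kappa L$ for capped steps and $H=\infty$ for Wolfe steps, and let $A=\theta\delta^2\min\{1-\sigma,H\}$. Assumption 2.3 gives

$$\Delta_k\le g_k^T(x_k-x^*)\le\|g_k\|r_k,\qquad \Delta_0\le LR^2/2.\tag{2.5}$$

By convexity, capped steps also satisfy (1.4). Thus in both cases

$$\Delta_k-\Delta_{k+1}\ge-\theta g_k^Ts_k\ge\theta\delta\|g_k\|\|s_k\|.\tag{2.6}$$

Condition (1.5) implies $\alpha_k\ge(1-\sigma)|g_k^Td_k|/(L\|d_k\|^2)$. Substituting this bound, or $\alpha_k=\bar\alpha$, into (1.4) gives Zoutendijk's estimate [20]

$$\Delta_k-\Delta_{k+1}\ge A\|g_k\|^2/L.\tag{2.7}$$

For capped steps $\|s_k\|\le H\|g_k\|/L$, so (2.5) and (2.6) yield

$$\sum_k\|s_k\|^2\le\frac{HR^2}{2\theta\delta}.\tag{2.8}$$

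The rate is governed by how fast the iterates can move away from $x^*$ while $f$ decreases. The next two lemmas make this precise.

**Lemma 2.4.** *Let Assumption 2.3 and (2.7) hold, and let $0<b\le1$. If $r_k^2\le BR^2(\Delta_0/\Delta_k)^{1/b-1}$ whenever $\Delta_k>0$, then $\Delta_N\le LR^2\big(B/(AN)\big)^b$ for all $N\ge1$.*

*Proof.* We may suppose $\Delta_N>0$. Let $\epsilon_k=\Delta_k/(LR^2)$, so that $\epsilon_0\le1$. By (2.5) and (2.7),

$$\epsilon_k-\epsilon_{k+1}\ge A\epsilon_k^2R^2/r_k^2\ge(A/B)\,\epsilon_k^{1+1/b}.$$

Convexity of $\epsilon\mapsto\epsilon^{-1/b}$ then gives $\epsilon_{k+1}^{-1/b}-\epsilon_k^{-1/b}\ge A/(bB)\ge A/B$. Summing over $k<N$ proves the lemma. $\square$

**Lemma 2.5.** *Let $x,g,s$ be vectors with $g^Tx>0$ and $-g^Ts\ge\delta\|g\|\|s\|$. If $\tau=-g^Ts/g^Tx$, then $\|x+s\|\le\Gamma(\tau)\|x\|$.*

*Proof.* We may suppose that the dimension is at least two. We have $x+s=Mx$ with $M=I+sg^T/g^Tx$. Choose a plane containing $g$ and $s$. It is invariant under $M$, and $M$ is the identity on its orthogonal complement.

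On the plane, $M$ has determinant $1-\tau$ and squared Frobenius norm $2-2\tau+b^2$, where $b=\|g\|\|s\|/g^Tx\in[\tau,\tau/\delta]$. Let $\Gamma_1>0$ be its largest singular value there, and let $\Gamma_2=(1-\tau)/\Gamma_1$. Then $|\Gamma_2|$ is the other singular value, so $(\Gamma_1-\Gamma_2)^2=b^2$ and $\Gamma_1-\Gamma_2=b$. Hence

$$\Gamma_1=b/2+\sqrt{b^2/4+1-\tau}\le\Gamma(\tau).$$

Since also $\Gamma(\tau)\ge\tau/2+|1-\tau/2|\ge1$, we obtain $\|M\|\le\Gamma(\tau)$. $\square$

From $1\le\Gamma(\tau)\le1+\tau/\delta$ and $-\ln(1-\theta\tau)\ge\theta\tau$, we see that $\theta\delta/(2+\theta\delta)\le p\le1$.

**Theorem 2.6.** *Let Assumption 2.3 hold and let $N\ge1$.*

*(i) Every run with Wolfe steps satisfies $\Delta_N\le LR^2(AN)^{-p}$.*

*(ii) Every run with capped steps satisfies $\Delta_N\le LR^2\big(B/(AN)\big)^{p_0}$, where $B=1+H/(2\theta\delta)$.*

*Proof.* Consider an index $k$ with $\Delta_{k+1}>0$, and write $x=x_k-x^*$.

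(i) Let $\tau=-g_k^Ts_k/g_k^Tx>0$. By (2.5) and (2.6), $\Delta_{k+1}\le(1-\theta\tau)\Delta_k$, so $\tau<1/\theta$. The inequality $P(\tau)\ge p$ says that $\Gamma(\tau)^2\le(1-\theta\tau)^{1-1/p}$. Lemma 2.5 therefore gives

$$r_{k+1}^2\le r_k^2(\Delta_k/\Delta_{k+1})^{1/p-1}.$$

Multiply these inequalities and apply Lemma 2.4 with $B=1$.

(ii) Let $\nu=1/p_0-1=(1-\delta)/(\theta\delta)$. The eigenvalues of $s_kg_k^T+g_ks_k^T$ are at most $\|g_k\|\|s_k\|+g_k^Ts_k$. Hence, by (2.4) and (2.6),

$$2(s_k^Tx)(g_k^Tx)\le(1/\delta-1)|g_k^Ts_k|\,r_k^2\le\nu(\Delta_k-\Delta_{k+1})r_k^2.$$

Since $g_k^Tx\ge\Delta_k$, it follows that

$$r_{k+1}^2\le r_k^2\Big(1+\nu\frac{\Delta_k-\Delta_{k+1}}{\Delta_k}\Big)+\|s_k\|^2\le r_k^2\Big(\frac{\Delta_k}{\Delta_{k+1}}\Big)^{\nu}+\|s_k\|^2.$$

Thus $r_{k+1}^2\Delta_{k+1}^\nu\le r_k^2\Delta_k^\nu+\Delta_0^\nu\|s_k\|^2$. By (2.8), $r_k^2\Delta_k^\nu\le BR^2\Delta_0^\nu$ whenever $\Delta_k>0$, and Lemma 2.4 applies. $\square$

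Next, we construct runs that attain these rates. Our functions are smoothed maxima of affine functions, as in the oracle lower bounds of [14, 11].

We use the following facts [13, 1]. If $\varphi$ is continuous and convex on a Hilbert space, its Moreau envelope

$$F(x)=\min_z\Big\{\varphi(z)+\frac L2\|x-z\|^2\Big\}$$

is convex with an $L$-Lipschitz gradient. Every $x$ can be written as $x=z+v/L$ with $v\in\partial\varphi(z)$, and for such a representation

$$\nabla F(x)=v,\qquad F(x)=\varphi(z)+\|v\|^2/(2L).\tag{2.9}$$

**Lemma 2.7.** *Let $\mathcal G$ be a finite set of vectors containing $0$, and let $F_{\mathcal G}$ be the Moreau envelope of*

$$\varphi(z)=\max_{g\in\mathcal G}\big\{g^Tz-\|g\|^2/(2L)\big\}.$$

*Then $F_{\mathcal G}\ge0=F_{\mathcal G}(0)$. If $g\in\mathcal G$ and $(g-g')^Tx\ge2\|g\|^2/L$ for all other $g'\in\mathcal G$, then*

$$\nabla F_{\mathcal G}(x)=g,\qquad F_{\mathcal G}(x)=g^Tx-\|g\|^2/L.$$

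*Proof.* The first assertion follows from $\varphi\ge0=\varphi(0)$. At $z=x-g/L$, the affine piece belonging to $g$ equals $g^Tx-3\|g\|^2/(2L)$. The piece belonging to $g'$ is at most $g'^Tx+\|g\|^2/(2L)$. Hence $g\in\partial\varphi(z)$, and (2.9) applies. $\square$

The following lemma turns an outward spiral into a slow run. The run follows the spiral for $O(\log N)$ steps and then zigzags back towards the minimizer.

**Lemma 2.8.** *Fix $\Gamma>1$, $q\in(0,1)$, $\rho<1$ and $M\ge1$. Suppose that for every $J\ge1$ there are vectors $z_0,\dots,z_J$ and $v_0,\dots,v_{J-1}$ in $\mathbb R^{J+1}$ such that*

$$\|z_k\|=\Gamma^k,\quad \|v_k\|\le M(q/\Gamma)^k,\quad v_k^Tz_k=q^k,\quad v_j^Tz_k\le\rho q^k\ \ (j\ne k),\tag{2.10}$$

$$-v_k^T(z_{k+1}-z_k)=(1-q)q^k/\theta\ge\delta\|v_k\|\|z_{k+1}-z_k\|.\tag{2.11}$$

*Then there is $C>0$ with the following property. For every $N\ge1$, some function of $O(1+\log N)$ variables satisfies Assumption 2.3 and admits a run with Wolfe steps for which*

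$$\Delta_N\ge CLR^2N^{-E(\Gamma,q)}.$$

*Proof.* Let $\zeta=q/\Gamma^2$, and let $J$ be the least positive integer with $\zeta^{-J}\ge N$. We may suppose $\rho\ge q/\Gamma$. Then (2.10) remains true after we add the vector $v_J=\zeta^Jz_J$.

Put $\varepsilon=(1-\rho)/3$ and $\mu_k=1+\varepsilon\zeta^k$. Thus $1\le\mu_k\le2$ and $\mu_k\rho\le1-2\varepsilon$. In $\mathbb R^{J+1}\times\mathbb R$, define

$$g_k=(\mu_kv_k,0)\ \ (k<J),\qquad h_\pm=(\mu_Jv_J,\pm\eta),\qquad \eta=\mu_J\|v_J\|\sqrt{1/\theta-1}.$$

Let $h=\|h_\pm\|$, so that $\mu_J^2\|v_J\|^2=\theta h^2$ and $\eta^2=(1-\theta)h^2$. We have $\|g_k\|^2\le4M^2q^k\zeta^k$ and $h^2\le4M^2q^J/\theta$. Fix, independently of $N$,

$$L=\max\Big\{\frac{12M^2}{\theta\varepsilon},\ \frac{4M^2}{\varepsilon q(1-\zeta)},\ \frac8{1-\theta},\ \frac{2M}{\sqrt{\theta(1-\theta)}}\Big\}.$$

Let $f=F_{\mathcal G}$ with $\mathcal G=\{0,g_0,\dots,g_{J-1},h_+,h_-\}$, and let $y=h^2/(L\eta)\le1$. Set $x_k=(z_k,y)$ for $k\le J$. Then $x^*=0$ and $R^2\le2$.

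For $k<J$ and $g'\in\mathcal G\setminus\{g_k\}$, (2.10) gives

$$(g_k-g')^Tx_k\ge2\varepsilon q^k-h^2/L\ge2\|g_k\|^2/L.$$

By Lemma 2.7, $\nabla f(x_k)=g_k$ and $f(x_k)=\mu_kq^k-\|g_k\|^2/L$.

Now let $x=(bz_J,\pm y)$ with $1/2\le b\le1$. Then $(h_\pm-h_\mp)^Tx=2h^2/L$, and $(h_\pm-g')^Tx\ge\varepsilon q^J\ge2h^2/L$ for the remaining $g'\in\mathcal G$. Hence

$$\nabla f(bz_J,\pm y)=h_\pm,\qquad f(bz_J,\pm y)=b\mu_Jq^J.\tag{2.12}$$

The first $J$ steps satisfy (2.4) by (2.11). They satisfy (1.4), because

$$\begin{aligned}f(x_k)-f(x_{k+1})&\ge\mu_k(1-q)q^k+\varepsilon(1-\zeta)\zeta^kq^{k+1}-\|g_k\|^2/L\\&\ge\mu_k(1-q)q^k=-\theta g_k^Ts_k.\end{aligned}$$

They satisfy (1.5), because

$$\nabla f(x_{k+1})^Ts_k\ge-\mu_{k+1}(1-q)q^k\ge\theta g_k^Ts_k\ge\sigma g_k^Ts_k.$$

From $x_J$ we take $N$ steps of the form $-\alpha\nabla f$, with $\alpha=2y/\eta=2/((1-\theta)L)\le1/4$. Each step reverses the last coordinate and reduces $b$ by $\alpha\mu_J\zeta^J\le1/(2N)$. Hence (2.12) applies throughout. Each step decreases $f$ by exactly $\theta\alpha h^2$, and $-h_\mp^Th_\pm=(1-2\theta)h^2\ge-\sigma h^2$. So these are Wolfe steps.

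Finally, $\zeta^{-(J-1)}\le N$ and $q=\zeta^{E(\Gamma,q)}$. Therefore

$$\Delta_N\ge\Delta_{J+N}\ge q^J/2\ge(q/2)N^{-E(\Gamma,q)},$$

and we may take $C=q/(4L)$. $\square$

**Theorem 2.9.** *The conclusion of Lemma 2.8 holds in each of the following cases.*

*(i) $\delta<1$, $0<\tau\le2$, $\theta\tau<1$, $\Gamma=\Gamma(\tau)$ and $q=1-\theta\tau$. The exponent is then $P(\tau)$.*

*(ii) $\delta=1$, $\Gamma>1$ and $q=1-\theta(1+\Gamma^2)>0$.*

*Proof.* For (ii), take $z_k=\Gamma^ke_k$ and $v_k=(q/\Gamma)^k(e_k-\Gamma e_{k+1})$, with orthonormal vectors $e_k$. Then (2.10) and (2.11) hold with $\rho=0$ and $M=\sqrt{1+\Gamma^2}$.

For (i), note that $\Gamma>1$ and

$$\Gamma-(1-\tau)/\Gamma=\tau/\delta.\tag{2.13}$$

The function $Z(w)=\Gamma(1+w)/(\Gamma^2+w)$ increases on $[-1,1]$ from $0$ to a value below $1$. It satisfies

$$\Gamma(\Gamma Z-1)=w(\Gamma-Z),\qquad \Gamma^2+1-2\Gamma Z=(\Gamma-Z)(\Gamma-w/\Gamma).\tag{2.14}$$

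Let $m=Z(1-\tau)$ and $\bar m=Z(q)$, so that $0\le m<\bar m<1$. The Gaussian kernel $\bar m^{(j-k)^2}$ is positive semidefinite. Taking a convex combination of it with the identity matrix, we obtain unit vectors $\xi_0,\dots,\xi_J\in\mathbb R^{J+1}$ with

$$\xi_j^T\xi_k=\frac m{\bar m}\,\bar m^{(j-k)^2},\qquad j\ne k.$$

Define

$$z_k=\Gamma^k\xi_k,\qquad v_k=\Big(\frac q\Gamma\Big)^k\frac{\Gamma\xi_k-\xi_{k+1}}{\Gamma-m}.$$

Since $\xi_k^T\xi_{k+1}=m$, identities (2.13) and (2.14) give

$$v_k^Tz_k=q^k,\qquad v_k^Tz_{k+1}=(1-\tau)q^k,\qquad \|v_k\|\|z_{k+1}-z_k\|=\tau q^k/\delta.$$

This proves (2.11). For integers $j\notin\{0,1\}$,

$$v_k^Tz_{k+j}=\frac m{\bar m}\,\frac{q^k\psi(j)}{\Gamma-m},\qquad \psi(t)=\Gamma^t\,\bar m^{t^2}\big(\Gamma-\bar m^{1-2t}\big).$$

By (2.14), $\psi(0)=\Gamma-\bar m$ and $\psi(1)=q(\Gamma-\bar m)$. The set where $\psi>0$ is a half-line containing $0$ and $1$. On it $\ln\psi$ is concave, because each of the three factors is log-concave.

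It follows that $\psi(t)\le(\Gamma-\bar m)q^t$ for all $t\notin(0,1)$. Hence $v_k^Tz_{k+j}\le(m/\bar m)q^{k+j}$ for $j\notin\{0,1\}$. Thus (2.10) holds with

$$\rho=\max\{m/\bar m,\ (1-\tau)/q\}<1,\qquad M=(\Gamma+1)/(\Gamma-m).\qquad\square$$

**Corollary 2.10.** *Let $W_N$ be the supremum of $\Delta_N/(LR^2)$ over all dimensions, all functions satisfying Assumption 2.3, and all runs with Wolfe steps and $R>0$.*

*(i) If $\delta\le1/2$, or if $\delta<1$ and $\theta\ge1/2$, then $W_N=\Theta(N^{-p})$.*

*(ii) $W_N=O(1/N)$ if and only if $\delta=1$ and $\theta\ge1/2$.*

*The implied constants depend only on $\delta$, $\theta$ and $\sigma$.*

*Proof.* (i) By Theorems 2.6 and 2.9, it suffices to show that the infimum in (1.6) is attained at some $\tau\le2$. We have

$$\frac1{P(\tau)}=1+\frac{2\ln\Gamma(\tau)}{-\ln(1-\theta\tau)}.\tag{2.15}$$

As $\tau\to0$, $2\ln\Gamma(\tau)=(1/\delta-1)(\tau+\tau^2/2)+O(\tau^3)$. So (2.15) equals

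$$1+\frac{1-\delta}{\theta\delta}\Big(1+\frac{1-\theta}{2}\tau\Big)+O(\tau^2).$$

Thus $P(\tau)\to p_0<1$ as $\tau\to0$, and $P(\tau)<p_0$ for small $\tau$. Also $P(\tau)\to1$ as $\tau\to1/\theta$. The infimum is therefore attained, which settles the case $\theta\ge1/2$.

Let $\delta\le1/2$ and $\tau\ge2$. Then $\Gamma=\Gamma(\tau)\ge2+\sqrt3$. By (2.13), $\tau=\delta(\Gamma^2-1)/(\Gamma-\delta)$, and logarithmic differentiation gives

$$\frac{\tau\Gamma'}{\Gamma}=\Big(\frac{2\Gamma^2}{\Gamma^2-1}-\frac\Gamma{\Gamma-\delta}\Big)^{-1}\le\frac65<\ln\Gamma.$$

Hence $(\ln\Gamma(\tau))/\tau$ decreases for $\tau\ge2$. Since $-\ln(1-\theta\tau)/\tau$ increases, $P$ increases on $[2,1/\theta)$, as required.

(ii) If $\delta=1$ and $\theta\ge1/2$, then $\Gamma(\tau)=1$ for $\tau<1/\theta$, so $p=1$. In every other case Theorem 2.9 gives a lower bound with an exponent below $1$. $\square$

For capped steps, a continuous version of the spiral gives a single function that works for all $N$.

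**Theorem 2.11.** *Let $\delta<1$, $\bar\alpha\kappa>2$ and $p_0<p'<1$. There is a function on a Hilbert space satisfying Assumption 2.3 with $L=1$, and a run with Wolfe steps $\alpha_k\le\bar\alpha$, such that*

$$\Delta_N=\Theta(N^{-p'})\qquad\text{and}\qquad\|x_N\|\to\infty.$$

*For each $N$, the first $N$ steps can be realized in dimension at most $2N+2$.*

*Proof.* Choose $\theta'\in(\theta,\sigma)$ with $p'>\theta'\delta/(1-\delta+\theta'\delta)$, and put

$$\omega^2=\frac{1+p'}{1-p'},\qquad \eta^2=\frac{p'(1-\theta')}{\theta'}.$$

Let $\xi(t)\in L^2(\mathbb R)$ be the function $v\mapsto\exp(-\omega^2(v-t)^2)$, normalized to unit length. Then $\langle\xi(t),\xi(t+\tau)\rangle=e^{-\omega^2\tau^2/2}$. The curve $\xi$ is smooth, its derivatives have constant norms, $\xi\perp\xi'$, and $\|\xi'\|=\omega$.

For $t\ge0$ set

$$z(t)=e^t\xi(t),\qquad G(t)=e^{-\omega^2t}\big(\xi(t)-\xi'(t)\big).$$

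Since $1-\omega^2\tau\le e^{-\omega^2\tau}$,

$$\langle G(t),z(t+\tau)\rangle=e^{t+\tau-\omega^2t}\,e^{-\omega^2\tau^2/2}(1-\omega^2\tau)\le e^{(1-\omega^2)(t+\tau)},$$

with equality at $\tau=0$. Therefore $G(t)$ is a subgradient at $z(t)$ of the Lipschitz convex function

$$\varphi(z)=\max\Big\{0,\ \sup_{t\ge0}\langle G(t),z\rangle\Big\}.$$

Let $F$ be the Moreau envelope of $\varphi$ with $L=1$. On $L^2(\mathbb R)\times\mathbb R$, let $f(X,y)=F(X)+y^2/2$. Its minimum is $f(0,0)=0$.

Define $T_0=0$, $T_{k+1}=T_k+2e^{-(1+\omega^2)T_k}$, $G_k=G(T_k)$ and

$$x_k=\big(z(T_k)+G_k,\ (-1)^k\eta\|G_k\|\big).$$

Then $T_k\to\infty$, and the increments of $e^{(1+\omega^2)T_k}$ tend to $2(1+\omega^2)$. By (2.9),

$$g_k=\big(G_k,\ (-1)^k\eta\|G_k\|\big),\qquad \Delta_k=e^{(1-\omega^2)T_k}+\tfrac12(1+\eta^2)\|G_k\|^2,$$

where $\|G_k\|^2=(1+\omega^2)e^{-2\omega^2T_k}$. Since $p'=(\omega^2-1)/(\omega^2+1)$, we obtain $\Delta_k=\Theta(k^{-p'})$. Also $\|x_k\|\to\infty$.

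By Taylor's formula, as $k\to\infty$,

$$s_k=2\Big(e^{-\omega^2T_k}\big(\xi(T_k)+\xi'(T_k)\big),\ -(-1)^k\eta\|G_k\|\Big)+o(\|G_k\|).$$

Likewise $G_{k+1}=G_k+o(\|G_k\|)$ and $\Delta_k-\Delta_{k+1}=(2p'+o(1))\|G_k\|^2$. Consequently

$$\frac{\|s_k\|}{\|g_k\|}\to2<\bar\alpha\kappa,\qquad \frac{-\langle g_k,s_k\rangle}{\|g_k\|\|s_k\|}\to\frac{p'+\eta^2}{1+\eta^2}>\delta,$$

$$\frac{\Delta_k-\Delta_{k+1}}{-\langle g_k,s_k\rangle}\to\theta'>\theta,\qquad \frac{\langle g_{k+1},s_k\rangle}{\langle g_k,s_k\rangle}\to2\theta'-1<\sigma.$$

After discarding finitely many initial points, we have the required run. For the last assertion, restrict $f$ to the span of $x_0,\dots,x_N,g_0,\dots,g_N$. $\square$

**Remark 2.12.** The last proof has two further consequences.

(a) If $\theta<1/2$ and $p'>\delta/(2-\delta)$, we may instead take $\theta'=1/2$. The last limit is then $0$, so the steps are strong Wolfe steps. Thus for $\delta<1$, (1.3) does not imply the order $1/N$ even with capped strong Wolfe steps.

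(b) Consider $x_{k+1}=x_k-h\tilde g_k$ with a fixed step $h>0$ and $\|\tilde g_k-g_k\|\le\epsilon\|g_k\|$, where $0<\epsilon<1$. Take $\eta=0$ and $T_{k+1}=T_k+hp'e^{-(1+\omega^2)T_k}$. Then $\|s_k/h+g_k\|^2/\|g_k\|^2\to1-p'^2$, so no exponent above $\sqrt{1-\epsilon^2}$ holds for this method.

Conversely, for small $h$ its steps satisfy (2.4) with $\delta=\sqrt{1-\epsilon^2}$ and (2.6) with $\theta=1-2hL/(1-\epsilon)$. They also satisfy (2.7) and (2.8) with $A=\theta hL(1-\epsilon)$ and $H=2hL$. The proof of Theorem 2.6(ii) applies, so the optimal exponent tends to $\sqrt{1-\epsilon^2}$ as $hL\to0$.

We now return to the FR-CD method. Lemma 2.2 allows us to extend to it the quasi-Fejér argument used for steepest descent in [3].

**Theorem 2.13.** *Let Assumption 2.3 hold, and let the FR-CD method use capped strong Wolfe steps. Then $\{x_k\}$ converges to a minimizer, and*

$$\Delta_N\le\frac{B'LR^2}{AN},\qquad B'=1+\frac{1+\chi}{1-\chi}\cdot\frac H{2\theta\delta}.$$

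*Proof.* The slope of $f$ along $d_{k-1}$ is nondecreasing. Hence

$$g_{k-1}^Td_{k-1}\le g_k^Td_{k-1}\le-\sigma g_{k-1}^Td_{k-1},$$

so $|u_k|\le1$ and Lemma 2.2 applies.

Let $b_k=\max\{0,\ d_k^T(x_k-x^*)/\|d_k\|\}$. Since $g_k^T(x_k-x^*)\ge0$, we have $b_0=0$ and

$$d_k^T(x_k-x^*)\le\beta_kd_{k-1}^T(x_k-x^*)\le\beta_k\|d_{k-1}\|\big(b_{k-1}+\|s_{k-1}\|\big).$$

Thus $b_k\le\chi(b_{k-1}+\|s_{k-1}\|)$, and by induction $b_k\le\sum_{j<k}\chi^{k-j}\|s_j\|$. Therefore

$$r_{k+1}^2\le r_k^2+\varepsilon_k,\qquad \varepsilon_k=\|s_k\|^2+2\sum_{j<k}\chi^{k-j}\|s_j\|\|s_k\|.\tag{2.16}$$

Using $2\|s_j\|\|s_k\|\le\|s_j\|^2+\|s_k\|^2$ and (2.8), we get

$$\sum_k\varepsilon_k\le\frac{1+\chi}{1-\chi}\sum_k\|s_k\|^2\le(B'-1)R^2.$$

Hence $r_k^2\le B'R^2$, and Lemma 2.4 with $b=1$ gives the rate.

The iterates are bounded and $\Delta_k\to0$, so they have a cluster point that is a minimizer. Inequality (2.16) also holds with this minimizer as $x^*$. Since $\sum_k\varepsilon_k<\infty$, the whole sequence converges to it. $\square$

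Our last theorem shows that the cap cannot be omitted.

**Theorem 2.14.** *Fix $\lambda$, $\bar t$, $\theta$ and $\sigma$. Let $\Gamma>1$ and $0<q<1-\theta(1+\Gamma^2)$. There is $C>0$ such that, for every $N\ge1$, some function of $O(N)$ variables satisfies Assumption 2.3 and admits an FR-CD run with Wolfe steps for which*

$$\Delta_N\ge CLR^2N^{-2E(\Gamma,q)}.$$

*If $\Gamma^2\ge\max\{5,3/\sigma\}$, the steps can be taken to be strong Wolfe steps.*

*Proof.* Let $e_0,\dots,e_J,e'_0,\dots,e'_N$ be an orthonormal basis, where $J\ge2$ is chosen below. Put $x_k=\Gamma^ke_k$ for $k\le J$ and $v_k=e_{k+1}-e_k/\Gamma$ for $k<J$. Then $s_k=\Gamma^{k+1}v_k$.

*Step 1: the first gradients.* We choose $b_0=0$ and $b_k\in(0,1)$ for $0<k<J$ so that the vectors

$$g_k=(q/\Gamma)^k\big(b_kv_{k-1}-(1-b_k)\Gamma v_k\big)$$

make each FR-CD direction $d_k$ a positive multiple of $v_k$. The term with $v_{k-1}$ is absent for $k=0$. For any $b_k\in[0,1]$, we have

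$$g_k^Tx_k=q^k,\qquad g_k^Tx_j\le0\ \ (j\ne k),\qquad \|g_k\|^2\le(1+\Gamma^2)(q/\Gamma)^{2k},$$

$$-g_k^Ts_k=\big(1+(1-b_k)\Gamma^2\big)q^k,\qquad g_k^Ts_{k-1}=(1+b_k/\Gamma^2)q^k.\tag{2.17}$$

We have $d_0=\Gamma v_0$. Suppose that $d_{k-1}=Dv_{k-1}$ with $D>0$. By (2.17), $u_k>0$, so $a_k\ge1$. Formula (2.1) gives

$$d_k=a_k(1-b_k)\Gamma(q/\Gamma)^kv_k+\Psi(b_k)v_{k-1},\qquad \Psi(b_k)=\beta_kD-a_kb_k(q/\Gamma)^k.$$

The function $\Psi$ is continuous on $[0,1]$. At $b_k=0$, (2.3) and (2.17) give $u_k\le g_k^Ts_{k-1}/|g_{k-1}^Ts_{k-1}|<1$, so $\Psi(0)>0$. At $b_k=1$, $g_k$ is a positive multiple of $v_{k-1}$, so Remark 2.1 gives $\Psi(1)<0$. We take for $b_k$ a zero of $\Psi$.

*Step 2: the function.* Fix $L\ge2(1+\Gamma^2)$ with $(\theta+1/L)(1+\Gamma^2)\le1-q$.Let $V$ be the span of $e_{J-1},e_J,e'_0,\dots,e'_N$. The vectors $g_k$ with $k<J-2$ are orthogonal to $V$. The other two satisfy $g_k^Tx_J\le0$ and $\|g_k\|\le\sqrt{1+\Gamma^2}\,(q/\Gamma)^{J-2}$. So there is $c_0\in(0,1/8]$, depending only on $\Gamma$ and $q$, such that

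$$g_k^Tz\le q^J/4\quad\text{if }k<J,\ z\in V,\ \|z-x_J\|\le2c_0\Gamma^J.\tag{2.18}$$

Put $\varepsilon=(q/\Gamma)^J$ and

$$\eta=\frac{\varepsilon\sqrt{N+1}}{\theta\delta c_0},\qquad h_i=\Big(1-\frac i{4N}\Big)\varepsilon e_J+\eta e'_i,\quad 0\le i\le N.$$

Let $J\ge2$ be the least integer for which $\|h_0\|^2\le q^J/(16N)$. Then $(\Gamma^2/q)^J=O(N^2)$. Since $\|h_0\|\ge\varepsilon/c_0$, we also have $\|h_0\|\le q^J/\|h_0\|\le c_0\Gamma^J$.

Let $f=F_{\mathcal G}$ with $\mathcal G=\{0,g_0,\dots,g_{J-1},h_0,\dots,h_N\}$. Then $x^*=0$ and $R=1$. Lemma 2.7 applies at $x_k$ with $g=g_k$ for $k<J$, and at $x_J$ with $g=h_0$. For $k<J$, it gives

$$f(x_k)-f(x_{k+1})\ge\Big(1-q-\frac{1+\Gamma^2}L\Big)q^k\ge-\theta g_k^Ts_k,\qquad \nabla f(x_{k+1})^Ts_k>0.$$

So the first $J$ steps are Wolfe steps of the FR-CD method.

*Step 3: the remaining steps.* Suppose that $0\le i\le N$ and

$$x\in V,\qquad \|x-x_J\|\le c_0\Gamma^J,\qquad x\perp e'_j\ \ (j\ge i).\tag{2.19}$$

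We claim that $f(x)\ge q^J/4$ and $\nabla f(x)\in\operatorname{conv}\{h_0,\dots,h_i\}$.

Let $\ell_j(z)=h_j^Tz-\|h_j\|^2/(2L)$ and $\tilde\varphi=\max_j\ell_j$. Write $x=z+h/L$ with $h\in\partial\tilde\varphi(z)$. The vector $h$ is a convex combination of those $h_j$ that are active at $z$. Hence $z\in V$, $\|z-x_J\|\le2c_0\Gamma^J$, and $T:=\varepsilon e_J^Tz\ge3q^J/4$.

Moreover, $-\eta/L\le z^Te'_j\le0$ for $j\ge i$. It follows that

$$\ell_i(z)\ge\Big(1-\frac i{4N}\Big)T-\frac{3q^J}{32N}>\frac{q^J}4,$$

$$\ell_j(z)\le\Big(1-\frac i{4N}\Big)T-\frac{3q^J}{16N}\qquad(j>i).$$

Thus no index $j>i$ is active. By (2.18), the function $\varphi\ge\tilde\varphi$ of Lemma 2.7 agrees with $\tilde\varphi$ at $z$. So $h\in\partial\varphi(z)$, and (2.9) proves the claim.

Continue the method from $x_J$ with any strong Wolfe steps. We show by induction that $x_{J+i}$ satisfies (2.19) for $0\le i\le N$. This is clear for $i=0$.

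If it holds up to $i<N$, the claim shows that $d_J,\dots,d_{J+i}$ lie in the span of $v_{J-1},h_0,\dots,h_i$. It also shows that the corresponding gradients have norm at least $\eta/\sqrt{N+1}$. By (2.6),

$$\|x_{J+i+1}-x_J\|\le\frac{q^J\sqrt{N+1}}{\theta\delta\eta}=c_0\Gamma^J,$$

which completes the induction. Hence $\Delta_N\ge\Delta_{J+N}\ge q^J/4$. The lower bound follows from $(\Gamma^2/q)^J=O(N^2)$.

*Step 4: the strong Wolfe condition.* Let $\Gamma^2\ge\max\{5,3/\sigma\}$. From $\Psi(b_k)=0$, $a_k\ge1$ and $\beta_k\le\|g_k\|^2/|g_{k-1}^Td_{k-1}|$, we get

$$b_k\le\frac{1+\Gamma^{-2}+(1-b_k)^2\Gamma^2}{1+(1-b_{k-1})\Gamma^2}.$$

If $b_{k-1}\le2/3<b_k$, the right side is at most $2/3$, a contradiction. Thus $b_k\le2/3$ for all $k<J$. By (2.17) and $h_0^Ts_{J-1}=q^J$,

$$\frac{\nabla f(x_{k+1})^Ts_k}{|g_k^Ts_k|}\le\frac{1+\Gamma^{-2}}{1+\Gamma^2/3}\le\frac3{\Gamma^2}\le\sigma,\qquad k<J.\qquad\square$$

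**Remark 2.15.** Assuming bounded level sets, as in [8], does not improve the rates in terms of $L$ and $R$. To any of the finite examples, add $L/2$ times the squared distance to a ball that contains $x^*$ and the iterates. The run is unchanged, the level sets become bounded, and the Lipschitz constant at most doubles.

## 3. NUMERICAL EXAMPLES

The values in this section come from the formulas of Section 2. No computer experiments are involved.

**Example 3.1.** Consider steepest descent ($\delta=1$) with the customary value $\theta=10^{-4}$. Here $\Gamma(\tau)=\max\{1,\tau-1\}$, so $\ln\Gamma(\tau)\le\tau/e$ and

$$p\ge\frac{\theta}{\theta+2/e}>1.3\times10^{-4}.$$

Theorem 2.9(ii), with $\Gamma=2$ and $q=0.9995$, shows that no exponent above $3.7\times10^{-4}$ is valid.

The same construction, with $N=\lfloor(4/q)^J\rfloor$, uses at most $J+2$ variables and has $N\Delta_N/(LR^2)=\Omega(4^J)$. So any bound $\Delta_N\le C_nLR^2/N$ that holds for all Wolfe steps in $\mathbb R^n$ requires $C_n=\Omega(4^n)$.

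**Example 3.2.** Let $\delta=\theta=1/2$, so that the directions lie within $60^\circ$ of $-g_k$. With capped steps and $H>2$, the optimal exponent is $p_0=1/3$. With Wolfe steps, the exact order is $N^{-p}$, and $p\le P(1/2)<0.316$.

**Example 3.3.** The experiments in [8] use $\bar t=0.03$, $\lambda=0.01$, $\theta=0.008$ and $\sigma=0.02$. Remark 2.1 gives $\kappa=10104$, so $p<p_0<6\times10^{-7}$. This is all that (1.3)-(1.5) guarantee with these constants.

For the FR-CD method itself, Theorem 2.14 with $\Gamma=2$ and $q=0.959$ gives $2E(\Gamma,q)<0.06$. If instead $\theta=10^{-4}$ and $\sigma=0.1$, the choice $\Gamma^2=30$ and $q=0.9968$ gives $2E(\Gamma,q)<0.002$, with strong Wolfe steps. In both cases, capped strong Wolfe steps give the order $1/N$ by Theorem 2.13.

## 4. CONCLUSIONS

On smooth convex problems with a minimizer, sufficient descent, the trust region property and the Wolfe conditions give a dimension-free error bound $O(LR^2N^{-p})$. This order is exact when $\delta\le1/2$, and when $\delta<1$ and $\theta\ge1/2$. For capped steps with $\delta<1$ and $\bar\alpha\kappa L>2$, the optimal exponent is $\theta\delta/(1-\delta+\theta\delta)$. The loss against $1/N$ arises because the iterates can move away from the minimizer while the objective decreases. With capped strong Wolfe steps, the FR-CD recurrence bounds this movement and attains $O(1/N)$.

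Two exponents remain undetermined for uncapped Wolfe steps: that of the general class when $\delta>1/2$ and $\theta<1/2$, and that of the FR-CD method. In these cases we have not shown that our upper and lower bounds match.
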